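# A Short Proof of the Error Bound for Left-Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-stochastic decomposition estimates cluster probabilities by factoring a similarity matrix. Arora, Gupta, Kapila and Fazel (2013) bound the change in the factor when that matrix is perturbed. We prove their bound by multiplying the residual by a whitening matrix, first on one side and then on both. The proof needs no perturbation theorem for eigenvalues or eigenvectors and no Procrustes inequality. It gives an explicit absolute constant and does not require the perturbation to be small. The same two identities describe all exact factorizations, cover the case of a fitted scaling factor, and give a sharper rate for small perturbations.

**Keywords:** clustering, non-negative matrix factorization, perturbation bound, polar decomposition, whitening

## 1. Introduction

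A soft clustering of $n$ samples into $k\le n$ groups can be stored as a $k\times n$ matrix $P$ whose columns are probability vectors. Such a matrix is called *left-stochastic*. Arora et al. (2013) take the similarity of two samples to be the inner product of their columns, which turns clustering into a factorization problem. For an observed symmetric matrix $\tilde K$, their *left-stochastic decomposition* (LSD) solves

$$
\begin{aligned}
&\underset{c>0,\ X\in\mathbb R^{k\times n}}{\text{minimize}} && \|\tilde K-c^{-1}X^TX\|_F^2\\
&\text{subject to} && X\ge 0,\quad X^T\mathbf 1_k=\mathbf 1_n .
\end{aligned}\tag{1}
$$

Their main quantitative result, Theorem 5, says that this problem is stable. Suppose $K=P^TP$ and $\tilde K=K+W$ with $\|W\|_F\le\varepsilon$, and let $\tilde\lambda_k$ be the $k$th largest eigenvalue of $\tilde K$. With the scale normalized to $c=1$, the theorem first asserts that a minimizer $\hat P$ satisfies $\|K-\hat P^T\hat P\|_F\le2\varepsilon$. It then asserts that, if $\|W\|_F=o(\tilde\lambda_k)$,

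$$
\|P-R\hat P\|_F\le\varepsilon\left(1+C_1\frac{\sqrt k}{|\tilde\lambda_k|}\left(\sqrt{\operatorname{tr}K}+\varepsilon\right)\right)\tag{2}
$$

for an orthogonal matrix $R$ and a constant $C_1$.

The original argument combines Stewart's perturbation bound for eigenvectors with Mirsky's bound for eigenvalues. The shortest route we know in the later literature uses an inequality of Tu et al. (2016, Lemma 5.4), also proved by Ge et al. (2017, Lemma 6). For $A,B\in\mathbb R^{k\times n}$ with $A$ of rank $k$, it reads

$$
\min_{R^TR=I}\|A-RB\|_F^2\le\frac{\|A^TA-B^TB\|_F^2}{2(\sqrt2-1)\,\lambda_k(A^TA)}.\tag{3}
$$

To obtain (2), one proves (3), applies it to $P$ and $\hat P$, and replaces $\lambda_k(K)$ by $\tilde\lambda_k$ using Weyl's inequality and the smallness of $W$.

In this paper we prove (2) directly, by comparing both $P$ and $\hat P$ with the spectral factor of the observed matrix. Section 1.1 fixes the notation. Section 2 explains the method and states the results. Section 3 compares the argument with earlier ones and credits its ingredients, and Section 4 discusses its scope. The whole proof of the error bound is in Appendices A and B.

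### 1.1 Setting and Notation

**Scale:** Arora et al. (2013, Section 2.2) state their results with $c=1$. We do the same, except in Section 2.4, where $c$ is also optimized.

**Spectral factor:** Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_k$ be the top $k$ eigenvalues of $\tilde K$, with orthonormal eigenvectors $v_1,\dots,v_k$. We write $\lambda=\tilde\lambda_k$ and assume $\lambda>0$. Define

$$
Y=\big[\,\tilde\lambda_1^{-1/2}v_1\ \cdots\ \tilde\lambda_k^{-1/2}v_k\,\big]\in\mathbb R^{n\times k},\qquad M=Y^T\tilde K\in\mathbb R^{k\times n}.
$$

The rows of $M$ are $\tilde\lambda_i^{1/2}v_i^T$. Writing $\|\cdot\|_2$ for the operator norm, we have

$$
MY=I,\qquad \|Y\|_2=\lambda^{-1/2}.\tag{4}
$$

**Tools:** We use the elementary inequalities $\|AB\|_F\le\|A\|_2\|B\|_F$ and $\|A\|_2\le\|A\|_F$. We also use the polar decomposition: for every real square matrix $T$, there is an orthogonal $U$ such that $UT$ is symmetric positive semidefinite.

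## 2. Theory

Every result in this section comes from one decomposition of the error. The proofs are collected in the appendices.

### 2.1 Decomposition of the Factor Error

Let $Q\in\mathbb R^{k\times n}$ be an approximate factor of $\tilde K$, with residual $E=\tilde K-Q^TQ$. Multiplying $Q$ on the left by an orthogonal matrix does not change $E$, so we may arrange that $S=QY$ is symmetric positive semidefinite. Then

$$
Y^TE=M-SQ,\qquad Y^TEY=I-S^2.\tag{5}
$$

The first identity says that $SQ$ is close to $M$. The second says that $S$ is close to $I$. Hence $Q$ is close to $M$.

**Proposition 1 (Alignment with the Spectral Factor)** *Let $Z\in\mathbb R^{k\times n}$ satisfy $\|\tilde K-Z^TZ\|_F\le\varepsilon$. Then there is an orthogonal matrix $U$ such that*

$$
\|M-UZ\|_F\le\frac{\varepsilon}{\lambda}\left(\sqrt\lambda+\|Z\|_F\right).
$$

### 2.2 Error Bound for the Cluster Probabilities

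Both $P$ and $\hat P$ have residual at most $\varepsilon$, so both can be aligned with the same matrix $M$.

**Theorem 2 (Perturbation Error Bound)** *Let $K=P^TP$ with $P$ left-stochastic, and let $\tilde K=K+W$ with $W$ symmetric and $\|W\|_F\le\varepsilon$. Let $\hat P$ solve (1) with $c=1$. Then $\|K-\hat P^T\hat P\|_F\le2\varepsilon$. If $\tilde\lambda_k>0$, there is also an orthogonal matrix $R$ such that*

$$
\|P-R\hat P\|_F\le 4\varepsilon\,\frac{\sqrt k}{\tilde\lambda_k}\left(\sqrt{\operatorname{tr}K}+\varepsilon\right).\tag{6}
$$

This contains Theorem 5 of Arora et al. (2013), with $C_1=4$ and without the additive term $\varepsilon$. The hypothesis $\tilde\lambda_k>0$ is their standing assumption on input matrices. It also follows from their smallness condition: since $\tilde\lambda_k\ge v_k^TWv_k\ge-\|W\|_F$, the inequality $\|W\|_F<|\tilde\lambda_k|$ forces $\tilde\lambda_k>0$.

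### 2.3 Family of Exact Factorizations

The case $\varepsilon=0$ of Proposition 1 recovers Theorem 3 of Arora et al. (2013), on which their algorithm is based. The rank condition is again their standing assumption.

**Corollary 3 (Exact Factors)** *Let $K=P^TP$ have rank $k$, with $P$ left-stochastic, and let $Z\in\mathbb R^{k\times n}$ satisfy $Z^TZ=K$.* (a) *Exactly one orthogonal matrix $R$ satisfies $Z=RP$.* (b) *If $Z$ is left-stochastic, then $R\mathbf 1_k=\mathbf 1_k$.*

### 2.4 Fitted Scaling Factor

Normalizing $K$ does not force the optimal scale for $\tilde K$ to equal one. The next result shows that (2) remains true when (1) is solved over both variables.

**Proposition 4 (Error Bound with Fitted Scale)** *Let $P$, $K$ and $\tilde K$ be as in Theorem 2, and let $(\hat c,\hat P)$ solve (1). Then $\|K-\hat c^{-1}\hat P^T\hat P\|_F\le2\varepsilon$. If $\tilde\lambda_k>0$, then (6) holds for some orthogonal $R$ with $10$ in place of $4$.*

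### 2.5 Sharper Rate for Small Perturbations

Inequality (3) gives an error of order $\varepsilon/\sqrt{\lambda}$ for small $\varepsilon$, which can be much smaller than (2). Regrouping (5) gives the same order, with a larger constant.

**Proposition 5 (Dimension-Free Bound)** *In the setting of Theorem 2, suppose $\varepsilon<\tilde\lambda_k$. Then some orthogonal $R$ satisfies*

$$
\|P-R\hat P\|_F\le\frac{4\varepsilon}{(\tilde\lambda_k-\varepsilon)^{1/2}}.
$$

## 3. Related Perturbation Arguments

Arora et al. (2013, Appendix E) also work with the spectral factor $M$, and control its eigenvalues and eigenvectors separately. Their argument writes $\hat P$ as an orthogonal transform of $M$, which is not possible in general. For example, take $n=k=2$ and $K=I$, and give $W$ small negative off-diagonal entries. Then $M^TM=\tilde K$ has a negative entry, whereas $\hat P^T\hat P$ has none. Applying Proposition 1 to $\hat P$ supplies the missing comparison.

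The proof of (3) also begins with a polar decomposition, which makes $AB^T$ symmetric positive semidefinite. With $D=A-B$, one then expands a trace polynomial of degree four and completes a square to reach

$$
\begin{aligned}
\|A^TA-B^TB\|_F^2={}&\|DD^T-\sqrt2\,AD^T\|_F^2+(4-2\sqrt2)\operatorname{tr}(AB^TDD^T)\\
&+2(\sqrt2-1)\operatorname{tr}(AA^TDD^T).
\end{aligned}
$$

The first two terms are discarded as non-negative, and the third is bounded below. In our proof the two products in (5) replace this calculation. They also produce $\tilde\lambda_k$ directly, so the subsequent appeal to Weyl's inequality disappears. Table 1 summarizes the comparison.

| Route to (2) | Main step | Eigenvalue comparison | Smallness of $W$ |
|---|---|---|---|
| Arora et al. (2013) | Stewart's eigenvector theorem | Mirsky's theorem | assumed |
| Through (3) | quartic trace identity | Weyl's inequality | used to pass to $\tilde\lambda_k$ |
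| This paper | the two products (5) | none | not used |

Table 1: Ingredients of three routes to the error bound.

Two ideas in our proof come from earlier work. The first is the alignment. Arias-Castro et al. (2020, Theorem 1) prove a bound like (3) in all Schatten norms, taking the orthogonal matrix from the singular value decomposition of one factor multiplied by the pseudo-inverse of the other. Since $Y$ is the pseudo-inverse of $M$, our alignment is theirs, and their theorem is the closest relative of Proposition 1. It compares two Gram matrices of rank at most $k$, whereas (5) applies directly to $\tilde K$, which may be indefinite and of full rank.

The second idea is to whiten with the observed matrix and then pass to a square root by a scalar inequality. This is standard in the method of moments; see Hsu and Kakade (2013, Lemma 10) and Anandkumar et al. (2014, Lemma C.1). Those analyses use it alongside subspace or eigenvalue perturbation bounds. Our contribution is the observation that, for (2), the one-sided identity in (5) makes such bounds unnecessary.

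## 4. Conclusions, Discussion, and Open Questions

The LSD error bound follows from a polar decomposition, two matrix products, and the inequality $|1-s|\le|1-s^2|$ for $s\ge0$. Optimality of $\hat P$ is used only to bound its residual. Theorem 2 therefore holds for every left-stochastic $\hat P$ with $\|\tilde K-\hat P^T\hat P\|_F\le\varepsilon$, a condition that can be checked on the output of any algorithm.

All of the results here determine the factor up to an orthogonal matrix. Whether the hard cluster labels are determined is a separate question. It is the subject of Theorem 4 of Arora et al. (2013), which we neither use nor reprove. We also leave open when their rotation-based algorithm is guaranteed to reach a residual of order $\varepsilon$.

## Appendix A. Proof of Proposition 1

**Proof** By the polar decomposition, choose an orthogonal $U$ such that $S=UZY$ is symmetric positive semidefinite. Put $Q=UZ$ and $E=\tilde K-Q^TQ$, so that $\|E\|_F\le\varepsilon$. Since $Y^TQ^T=QY=S$ and $MY=I$,

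$$
Y^TE=M-SQ,\qquad Y^TEY=I-S^2 .
$$

Each eigenvalue $s\ge0$ of $S$ satisfies $|1-s|\le|1-s^2|$. By (4),

$$
\|I-S\|_2\le\|I-S^2\|_2=\|Y^TEY\|_2\le\varepsilon/\lambda.\tag{7}
$$

Therefore

$$
\|M-Q\|_F=\|Y^TE-(I-S)Q\|_F\le\frac{\varepsilon}{\sqrt\lambda}+\frac{\varepsilon}{\lambda}\|Z\|_F .\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 2

**Proof** Since $P$ is feasible, $\|\tilde K-\hat P^T\hat P\|_F\le\|\tilde K-P^TP\|_F\le\varepsilon$. The triangle inequality gives the first claim.

A probability vector in $\mathbb R^k$ has squared length between $1/k$ and $1$. Hence

$$
\|P\|_F,\ \|\hat P\|_F\le\sqrt n\le\sqrt{k\operatorname{tr}K},\qquad \lambda\le\|\tilde K\|_2\le n+\varepsilon\le(\sqrt n+\varepsilon)^2.\tag{8}
$$

Let $U_1$ and $U_2$ be given by Proposition 1 for $Z=P$ and $Z=\hat P$, and set $R=U_1^TU_2$. Then

$$
\begin{aligned}
\|P-R\hat P\|_F&\le\|U_1P-M\|_F+\|M-U_2\hat P\|_F\\
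&\le\frac{2\varepsilon}{\lambda}\left(2\sqrt n+\varepsilon\right)\le4\varepsilon\,\frac{\sqrt k}{\lambda}\left(\sqrt{\operatorname{tr}K}+\varepsilon\right).\qquad\blacksquare
\end{aligned}
$$

## Appendix C. Proof of Corollary 3

**Proof** (a) Proposition 1 with $\tilde K=K$ and $\varepsilon=0$ gives orthogonal matrices with $U_1P=M=U_2Z$. Take $R=U_2^TU_1$. It is unique because the columns of $P$ span $\mathbb R^k$.

(b) We have $P^TR^T\mathbf 1_k=Z^T\mathbf 1_k=\mathbf 1_n=P^T\mathbf 1_k$. Since $P^T$ is injective, $R^T\mathbf 1_k=\mathbf 1_k$, and so $R\mathbf 1_k=\mathbf 1_k$. $\blacksquare$

## Appendix D. Proof of Proposition 4

**Proof** The pair $(1,P)$ is feasible, so $\|\tilde K-\hat c^{-1}\hat P^T\hat P\|_F\le\varepsilon$, and the first claim follows.

Put $\theta=\varepsilon/\lambda$. The estimates (8) still hold, so it suffices to find an orthogonal $R$ with $\|P-R\hat P\|_F\le10\,\theta(\sqrt n+\varepsilon)$. If $\theta>1$, then $R=I$ works, because $\|P-\hat P\|_F\le2\sqrt n$. Assume $\theta\le1$, and set $a=\|Y^T\mathbf 1_n\|_2/\sqrt k$.

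Let $(t,X)$ be either $(1,P)$ or $(\hat c^{-1/2},\hat P)$, and take $U$ and $S$ from Appendix A for $Z=tX$. Since $S$ is symmetric,

$$
SU\mathbf 1_k=(tUXY)^TU\mathbf 1_k=tY^T\mathbf 1_n .
$$

The vector $U\mathbf 1_k$ has length $\sqrt k$, so (7) gives $|ta-1|\le\theta$. In particular $ta\le2$, and the case $t=1$ shows that $a\le2$. By Proposition 1 and (8),

$$
\begin{aligned}
\|aM-UX\|_F&\le a\|M-tUX\|_F+|ta-1|\,\|X\|_F\\
&\le\theta\left(a\sqrt\lambda+ta\sqrt n+\sqrt n\right)\le5\,\theta\left(\sqrt n+\varepsilon\right).
\end{aligned}
$$

The matrix $aM$ is the same for both choices of $(t,X)$. The triangle inequality finishes the proof as in Appendix B. $\blacksquare$

## Appendix E. Proof of Proposition 5

**Proof** Use the notation of Appendix A, with $Z=P$ or $Z=\hat P$. By (5),

$$
S(M-Q)=Y^TE-(I-S)M=Y^TE-(I+S)^{-1}\,Y^TE\,(YM).
$$

Both $(I+S)^{-1}$ and $YM=\sum_{i\le k}v_iv_i^T$ have operator norm at most one. Thus $\|S(M-Q)\|_F\le2\varepsilon/\sqrt\lambda$. By the bound on $I-S^2$ in (7), every eigenvalue of $S$ is at least $\sqrt{1-\varepsilon/\lambda}$. Hence $\|M-Q\|_F\le2\varepsilon/\sqrt{\lambda-\varepsilon}$. Adding the bounds for $P$ and $\hat P$ gives the result. $\blacksquare$
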